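\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\vx}{\mathbf{x}}

\title{A Short Proof of the Attractor Theorem\\ for Negotiation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negotiations describe concurrent systems in which groups of agents meet and
agree on outcomes. Hoffmann proved that if a negotiation is sound and each of
its atoms has a deterministic party, then an attractor on the atoms decides
in polynomial time whether a player can force termination. We prove this
characterization in two paragraphs, each of which follows a single agent
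through a play. The proof needs no invariant or ranking of global states. It
uses soundness only to exclude deadlocks, and it shows that whenever
termination can be forced, it can be forced without repeating an atom. The
same proof handles goals on the concluding outcomes of deterministic agents.
With goals for nondeterministic agents the problem is PSPACE-hard, even for
sound and weakly deterministic negotiations.
\end{abstract}

\section{Introduction}

Esparza and Desel \cite{negI,negII} proposed negotiations as a way to build
concurrent systems out of joint decisions, called \emph{atoms}. The outcome of
an atom tells each of its parties where it may go next. In the games studied
by Hoffmann \cite{games}, two players share out the atoms and choose their
outcomes, and Player~1 wants the negotiation to terminate.

The main theorem of \cite{games} (Theorem~5.2, with Corollary~5.3) solves these
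games for sound, weakly deterministic negotiations without constructing their
state space: Player~1 wins exactly when the initial atom lies in the
\emph{attractor} of the final atom. The proof there still argues about global
states, or \emph{markings}, and has four ingredients:
\begin{enumerate}[(i)]
\item an analysis of the markings at which all deterministic agents wait for
the final atom;
\item an invariant on markings, maintained by Player~1;
\item a vector of attractor positions for each marking, which decreases in a
well-founded order;
\item a second invariant, maintained by Player~2, and checked by cases
according to whether an atom is enabled, whether it is scheduled, and who owns
it.
\end{enumerate}

We keep the attractor and the two strategies, and verify them on the sequence
of atoms that occur. For Player~1 we show that no atom occurs twice. This can
be checked on one party of the atom, and it replaces (ii) and (iii). For
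Player~2 we observe that a terminating play cannot have a last atom outside the
attractor. This replaces (iv), and there is nothing to check about atoms that
are disabled or not scheduled. Ingredient (i) is not needed. The resulting
proof (Theorem~\ref{thm:main}) rests on the definitions alone, and it works
with absence of deadlocks in place of soundness.

Two short reductions, on which that proof does not depend, mark the limits of
the theorem. The first simplifies the proof in \cite{games} that the
termination problem is EXPTIME-hard for sound negotiations in general. The
second concerns games in which Player~1 must also secure given concluding
outcomes. Our proof covers these when only deterministic agents have goals, and
we show that without this restriction the problem is PSPACE-hard.

\paragraph*{Related work.}
The theorem, the attractor, the strategies and the time bound are due to
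\cite{games}, of which there is also a version by Esparza and Hoffmann
\cite{manuscript}. Games are a topic of Hoffmann's dissertation \cite{thesis}
as well; our comparison is with the text of \cite{games} only.

That attractor levels decrease along a path is the classical argument for
reachability games on graphs (see e.g.\ \cite{GTW}). Esparza, Kuperberg,
Muscholl and Walukiewicz \cite{EKMW} analyze negotiations through the local
paths of their agents. In particular, they use the fact that an atom awaited by
a deterministic agent must occur if the run is to terminate (Lemma~3.1 and
Remark~3.12), and so do we. They also use a game on a graph to find runs that
omit given atoms, for negotiations that are sound, acyclic and deterministic.
Our algorithm is the counter method known from Horn satisfiability \cite{DG},
which the appendix of \cite{games} also uses.

\section{Negotiations: Syntax and Semantics}

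We use the model of \cite{negI}, in the notation of \cite{games}. Let $A$ be a
finite set of \emph{agents}.

\smallskip\noindent\textbf{Negotiations.}
A \emph{negotiation} $\N=(N,n_0,n_f,\X)$ has a finite set $N$ of \emph{atoms}.
Each atom $n$ comes with a nonempty set $P_n\subseteq A$ of \emph{parties} and
a nonempty finite set $R_n$ of \emph{outcomes}. For $r\in R_n$ we also refer to
the pair $(n,r)$ as an outcome, and $R$ is the set of all these pairs. The
\emph{initial} atom $n_0$ and the \emph{final} atom $n_f$ have all agents as
parties. For $a\in P_n$ and $r\in R_n$, the \emph{transition function} gives a
set $\X(n,a,r)\subseteq N$, which is empty exactly when $n=n_f$.

\smallskip\noindent\textbf{Semantics.}
A \emph{marking} $\vx$ gives each agent $a$ the set $\vx(a)$ of atoms for which
it is \emph{ready}. Initially all agents are ready for $n_0$ only. An atom $n$
is \emph{enabled} when all its parties are ready for it. Any outcome $(n,r)$
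may then \emph{occur}; this replaces $\vx(a)$ by $\X(n,a,r)$ for the parties
$a$ of $n$, and does not affect other agents. A \emph{run} is a finite or
infinite sequence of outcomes that can occur one after the other from the
initial marking. The marking at the end of a finite run is \emph{reachable}.
After $n_f$, and only then, all sets $\vx(a)$ are empty. A marking different
from this one at which nothing is enabled is a \emph{deadlock}.

\smallskip\noindent\textbf{Soundness.}
We call $\N$ \emph{sound} if each atom occurs in some run, and each finite run
is a prefix of a run ending with $n_f$. In a sound negotiation no deadlock is
reachable.

\smallskip\noindent\textbf{Determinism and weak determinism.}
An agent $a$ is \emph{deterministic} if all sets $\X(n,a,r)$ with $n\neq n_f$
are singletons. If $\X(n,a,r)=\{m\}$, we say that $(n,r)$ \emph{sends} $a$ to
$m$. Since $\vx(a)$ changes only when $a$ takes part in an atom, every run has
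the following property.
\begin{quote}
$(\ast)$\quad If an outcome sends $a$ to $m$, then the next atom in which $a$
takes part, if there is one, is $m$.
\end{quote}
A negotiation is \emph{weakly deterministic} if for each set $\X(n,a,r)$ some
deterministic agent is a party of all its members. We shall assume only that
\emph{every atom has a deterministic party}. Sound, weakly deterministic
negotiations satisfy this, because $n_0$ involves all agents and, by soundness,
every other atom lies in some set $\X(n,a,r)$. It is also the property used in
\cite{games} under the name ``weak determinism type~2''.

\section{Games on Negotiations}

An \emph{arena} is a negotiation with a partition $N=N_1\cup N_2$, where
Player~$j$ owns the atoms of $N_j$. A \emph{play} starts at the initial marking
and proceeds in steps for as long as some atom is enabled. In a step, a third
player, Scheduler, picks a nonempty set of enabled atoms with pairwise disjoint
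sets of parties. Players~1 and~2 simultaneously choose outcomes for the picked
atoms they own, and all these outcomes occur. By listing the outcomes of each
step in any order, we regard a play as a run. This run starts with $n_0$, and
it is infinite, ends in a deadlock, or ends with $n_f$.

In the \emph{termination game}, the plays ending with $n_f$ are won by Player~1
and all others by Player~2. A \emph{strategy} prescribes the choices of a
player, given the earlier steps and the set just picked by Scheduler. It is
\emph{winning} if that player wins all plays that follow it. Since two
strategies can be played against each other, at most one of Players~1 and~2 has
a winning strategy. The \emph{termination problem} asks whether Player~1 has
one. To ask whether a coalition of agents can force termination, one lets $N_1$
consist of the atoms where the coalition has a strict majority.

\section{The Termination Problem}

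We first recall the attractor of \cite{games}.

\begin{definition}\label{def:attr}
An outcome $(n,r)$ \emph{leads into} a set $U\subseteq N$ if
$\X(n,a,r)\subseteq U$ for all deterministic parties $a$ of $n$. Let
$\At_0=\{n_f\}$ and
\[
\begin{aligned}
\At_{k+1}=\At_k
&\cup\{n\in N_1:\text{some outcome of $n$ leads into }\At_k\}\\
&\cup\{n\in N_2:\text{every outcome of $n$ leads into }\At_k\}.
\end{aligned}
\]
As $N$ is finite, these sets become constant. Their final value is the
\emph{attractor} $\At$. The \emph{level} of an atom $n\in\At$ is the least $k$
with $n\in\At_k$.
\end{definition}

\begin{theorem}\label{thm:main}
Consider an arena in which no deadlock is reachable and every atom has a
deterministic party, for instance a sound and weakly deterministic arena. If
$n_0\in\At$, then Player~1 has a winning strategy in the termination game,
under which no atom occurs twice. If $n_0\notin\At$, then Player~2 has a
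winning strategy.
\end{theorem}

\begin{proof}
Let $n_0\in\At$. At each of her atoms of level $k+1$, Player~1 chooses an
outcome leading into $\At_k$; her other choices are arbitrary. At an atom of
Player~2 of level $k+1$, every outcome leads into $\At_k$. So by $(\ast)$, the
atoms in which any one deterministic agent takes part have strictly decreasing
levels, starting from the level of $n_0$. Every atom has a deterministic party,
so no atom occurs twice. The play is therefore finite, and since it cannot end
in a deadlock, it ends with $n_f$.

Let $n_0\notin\At$. Wherever he can, Player~2 chooses an outcome that does not
lead into $\At$. An atom outside $\At$ has such an outcome if it is in $N_2$,
and has only such outcomes if it is in $N_1$. Suppose that a play ends with
$n_f$. As it starts with $n_0$, it has a last outcome $(n,r)$ with
$n\notin\At$. This outcome does not lead into $\At$, so it sends a
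deterministic agent to some $m\notin\At$. That agent has yet to take part in
$n_f$, so by $(\ast)$ the atom $m$ occurs later. This contradicts the choice of
$(n,r)$.
\end{proof}

Thus Player~1 has a winning strategy iff $n_0\in\At$, and then she needs at
most $|N|$ steps. A single agent walking along a chain of atoms attains this
bound. We also recover Corollary~5.3 of \cite{games}.

\begin{corollary}\label{cor:poly}
Under the hypotheses of Theorem~\ref{thm:main}:
\begin{enumerate}[(a)]
\item Handing the role of Scheduler to either player does not change the
winner.
\item The winner has a winning strategy that fixes one outcome per atom, and so
is memoryless.
\item The winner and such a strategy can be found in time $O(|R|\cdot|A|)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) and (b): Both strategies above win against all choices of Scheduler, and
their choices can be fixed in advance for each atom.

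(c) There are at most $|R|\cdot|A|$ triples $(n,a,r)$. Two passes over them
find the deterministic agents and list, for each atom $m$, the triples that
send a deterministic agent to $m$. For $n\neq n_f$, give each outcome $(n,r)$ a
counter set to the number of deterministic parties of $n$. Give $n$ itself a
counter set to $1$ if $n\in N_1$, and to $|R_n|$ if $n\in N_2$. Assign level
$0$ to $n_f$.

In round $k=0,1,\dots$, go through the lists of the atoms of level $k$, and
stop if there are no such atoms. For each triple $(n,a,r)$ met, decrement the
counter of $(n,r)$. When it reaches $0$, decrement the counter of $n$. When
that reaches $0$, assign level $k+1$ to $n$ and record $r$.

By induction, after round $k$ the counter of an outcome is $0$ iff the outcome
leads into $\At_k$, and so the atoms with an assigned level form $\At_{k+1}$.
Player~1 uses the recorded outcomes, and Player~2 uses outcomes whose counters
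stay positive. Each triple is met at most once.
\end{proof}

The assumption of deterministic parties cannot be dropped
\cite[Theorem~5.4]{games}. We encode a Turing machine essentially as in
\cite{games}. There, soundness is obtained from an extra agent and a separate
mode of operation. It is enough to keep $n_f$ permanently enabled, since
Scheduler need not pick it, and to give $n_0$ one extra outcome.

\begin{theorem}\label{thm:hard}
For sound arenas in general, the termination problem is EXPTIME-hard.
\end{theorem}

\begin{proof}
It is EXPTIME-hard to decide whether a linearly bounded alternating Turing
machine $M$ accepts a word $w_0\cdots w_{\ell-1}$ \cite{CKS}. As usual, we
assume that $M$ starts in state $q_0$ on cell $0$, stays on the input cells,
has a transition for every non-halting state and every symbol, and always halts
in $q_{\mathrm{acc}}$ or $q_{\mathrm{rej}}$. We make $q_{\mathrm{rej}}$ loop by
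giving it, for each symbol, a transition that changes nothing.

The agents are $h,c_0,\dots,c_{\ell-1}$. Besides $n_0$ and $n_f$, there is an
atom $[q,k,\alpha]$ with parties $h$ and $c_k$ for each state
$q\neq q_{\mathrm{acc}}$, cell $k$ and symbol $\alpha$. Player~2 owns those
with universal $q$, and Player~1 owns all other atoms. Let $H_{q,k}$ consist of
$n_f$ and all atoms $[q,k,\cdot\,]$, and let $C_{k,\alpha}$ consist of $n_f$
and all atoms $[\,\cdot,k,\alpha]$. The outcomes of $[q,k,\alpha]$ are the
transitions $(q',\beta,d)$ of $M$ from $(q,\alpha)$, where $d\in\{-1,0,1\}$.
Such an outcome makes $h$ ready for $H_{q',(k+d)\bmod\ell}$ and $c_k$ ready for
$C_{k,\beta}$. The atom $n_0$ has two outcomes. Outcome \texttt{run} makes $h$
ready for $H_{q_0,0}$ and each $c_k$ ready for $C_{k,w_k}$. Outcome
\texttt{all} makes each agent ready for all atoms of which it is a party.

The arena is sound: \texttt{all} enables every atom, and once $n_0$ has
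occurred, $n_f$ stays enabled until it occurs. A winning strategy of Player~1
cannot choose \texttt{all}, because Scheduler could then pick an atom
$[q_{\mathrm{rej}},0,\alpha]$ forever. After \texttt{run}, the play simulates
$M$ until $n_f$ is picked. Indeed, the only other enabled atom is the one for
the current state, head position and scanned symbol, and in state
$q_{\mathrm{acc}}$ there is none. If $M$ accepts, Player~1 wins by following an
accepting computation tree. Otherwise Player~2 can steer the machine to
$q_{\mathrm{rej}}$ while Scheduler never picks $n_f$.
\end{proof}

\section{The Concluding-Outcome Problem}

Assume $n_0\neq n_f$. In a play ending with $n_f$, the \emph{concluding
outcome} of an agent $a$ is the last outcome before $n_f$ in which $a$ takes
part. It belongs to
\[
F_a=\{(n,r)\in R: a\in P_n \text{ and } n_f\in\X(n,a,r)\}.
\]
In the \emph{concluding-outcome game} we are given sets $G_a\subseteq F_a$.
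Player~1 wins the plays that end with $n_f$ and in which each agent $a$ has its
concluding outcome in $G_a$. The \emph{concluding-outcome problem} asks whether
she has a winning strategy. We say that $a$ \emph{has a goal} if
$G_a\neq F_a$.

\begin{corollary}\label{cor:concl}
Under the hypotheses of Theorem~\ref{thm:main}, and if only deterministic
agents have goals, the concluding-outcome problem is decidable in time
$O(|R|\cdot|A|)$.
\end{corollary}

\begin{proof}
Call an outcome \emph{forbidden} if it lies in $F_a\setminus G_a$ for some $a$.
Then $a$ is deterministic and is sent to $n_f$. By $(\ast)$, such an outcome is
the concluding outcome of $a$ in any play that contains it and ends with $n_f$.
So Player~1 wins a play iff it ends with $n_f$ and contains no forbidden
outcome.

Amend Definition~\ref{def:attr} so that a forbidden outcome leads into no set.
In the first paragraph of the proof of Theorem~\ref{thm:main}, each outcome
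before $n_f$ leads into some $\At_k$, and hence is not forbidden. The second
paragraph applies unchanged to a play without forbidden outcomes. In the
algorithm, start the counters of forbidden outcomes one higher, so that they
never reach $0$.
\end{proof}

The abstract of \cite{games} announces a polynomial bound for this problem
without restricting the goals, and its Section~6 illustrates the method on an
example. Unless $\mathrm{P}=\mathrm{PSPACE}$, a restriction is necessary.

\begin{theorem}
If nondeterministic agents may have goals, the concluding-outcome problem is
PSPACE-hard for sound, weakly deterministic arenas.
\end{theorem}

\begin{proof}
It is PSPACE-hard to decide the truth of a quantified Boolean formula
$Q_1v_1\cdots Q_tv_t\,\varphi$ with $\varphi$ in conjunctive normal form
\cite{SM}. Take an agent $b$ and one agent for each clause. Besides $n_0$ and
$n_f$, take atoms $u_1,\dots,u_t$ whose only party is $b$, and for each literal
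$\lambda$ an atom $[\lambda]$ whose parties are $b$ and the clauses containing
$\lambda$. Each $u_i$ has two outcomes, which send $b$ to $[v_i]$ and to
$[\neg v_i]$. All other atoms have one outcome. That of $n_0$ sends $b$ to
$u_1$, and those of $[v_i]$ and $[\neg v_i]$ send it to $u_{i+1}$, where
$u_{t+1}=n_f$. After each of its non-final atoms, a clause agent is ready for
all atoms of which it is a party. Player~2 owns the $u_i$ with $Q_i=\forall$,
and Player~1 owns the other atoms.

The agent $b$ is deterministic and is a party of every atom, and in any run an
atom is enabled exactly when $b$ is ready for it. So the arena is weakly
deterministic and sound, and a play chooses values for $v_1,\dots,v_t$ in turn.
Give $b$ no goal. For a clause $c$, let $G_c$ consist of the outcomes of the
atoms $[\lambda]$ with $\lambda\in c$. The concluding outcome of $c$ lies in
$G_c$ if some literal of $c$ is chosen, and is the outcome of $n_0$ otherwise.
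Hence Player~1 has a winning strategy iff the formula is true.
\end{proof}

\section{Conclusions}

The attractor theorem of \cite{games} can be verified one agent at a time. The
proof also shows where each hypothesis is used. Deterministic parties make the
plays under the strategy of Player~1 finite, and absence of deadlocks makes
finite plays end with $n_f$. The argument for Player~2 uses neither, so
$n_0\in\At$ is necessary for Player~1 to win in every arena. The lower bounds
of \cite{games} for arenas that need not be sound are separate results, which
we have not revisited.

\end{document}
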